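# Is a longer life good news? Break-even points in censored bandit problems with an arbitrary prior

Claude

*Autonomous unpublished manuscript*

**Abstract:** Optimal strategies for Bayesian bandits are commonly described through break-even points: an arm is retained when its response is long enough. We ask which priors allow such a description when responses may be right-censored, and we answer the question for all priors on lifetime distributions. An optimal arm stays optimal whenever its recorded lifetimes are increased, for every history, competing arm and increasing payoff, if and only if the support of its prior is totally ordered by likelihood ratio. No conjugacy, domination or smoothness is assumed. The property therefore depends only on the support of the prior, and it confines the arm to a one-parameter model. This contrasts with exact observations, for which every Dirichlet process has the property.

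**MSC subject classifications:** Primary 62C10; secondary 62N01, 60E15.

## 1. Introduction

### 1.1. Problem description

Two treatments are assigned sequentially to patients, and each patient returns a survival time that may be right-censored. Suppose that treatment 1 is the optimal choice for the next patient. Would it still be optimal if the patients who died under it had lived longer? A positive answer is what allows a strategy to be summarized by a break-even point, above which the arm is kept and below which it is abandoned.

The answer depends on the prior. The usual approach is to fix a conjugate family and examine its updating formula. Here the question is reversed: we require a positive answer, and determine all the priors that give it.

### 1.2. Related literature

Clayton and Berry (1985) and Chattopadhyay (1994) obtain break-even observations for Dirichlet arms with exact responses. Yu (2011a, 2011b) proves further monotonicity results for Dirichlet and exponential family arms. Peluso, Mira and Muliere (2017) bring right censoring into the problem, through the beta-Stacy process of Walker and Muliere (1997). They study break-even points under constraints on its parameters, and suggest that a wider class of priors could be treated. Our question arises from their paper.

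It is classical that a monotone likelihood ratio makes the posterior increase with the sample, whatever the prior (Whitt 1979; Fahmy et al. 1982). The converse of Milgrom (1981) assumes monotonicity for *every* prior, so that two-point priors can be used. That argument is unavailable for one given prior. With exact data the conclusion is then false, as the Dirichlet process shows.

Delaying a death can lower a Kaplan–Meier curve (Oakes 1993; Nishikawa and Tango 2003). Particular survival priors are characterized by other predictive properties in Walker and Muliere (1999) and Dempsey and McCullagh (2014). Lehrer and Li (2026) study cutoff rules in search with censored information, where monotonicity refers to the evolution in time of the value of searching.

### 1.3. Our contribution

Theorem 5.6 shows that three properties of an arbitrary prior are equivalent:

- it has the break-even property in all censored bandit problems;
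- its predictive distribution increases stochastically with the exact observations, whatever censored observations accompany them;
- any two distributions in its support are ordered by likelihood ratio.

The sufficiency of the likelihood ratio order is essentially classical. Its necessity is the main result and, to our knowledge, is new. It says that right censoring can replace the quantifier "for every prior" in Milgrom's converse. It also says that the Kaplan–Meier anomaly occurs in every exchangeable Bayesian survival model, except the one-parameter models with monotone likelihood ratio.

No formula for the posterior is available at this level of generality. Instead, we draw two distributions from the prior and generate heavily censored data from each. We arrange that the two data sets are ordered, while each still identifies the distribution that produced it.

### 1.4. A motivating example

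Let lifetimes take values in $\{1,2,3\}$, with a uniform Dirichlet prior on the three probabilities. With exact data, the predictive distribution is a weighted average of the uniform and empirical distributions, so it increases with every observation.

Now let one patient be censored at time 1 and another die at time $x$. The predictive probability of a lifetime equal to 3 is $3/10$ if $x=1$, but only $4/15$ if $x=2$. This prior satisfies the constraint $\beta(t)\le\beta(t+1)+\alpha\{t+1\}$ of Peluso, Mira and Muliere (2017, Proposition 4.1). The posterior does not, because an observation censored at $t$ raises only the left side. One might hope to remove the anomaly by choosing a better prior on the simplex. By Theorem 5.6, no prior whose support has an interior point can do so.

### 1.5. Outline of the paper

Section 2 introduces the orders and posteriors that we use, and Section 3 formulates the bandit problem. Sufficiency is proved in Section 4 and necessity in Section 5. Section 6 gives applications, and Section 7 concludes.

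## 2. Preliminaries

### 2.1. Stochastic orders

For a probability law $F$ on $\mathbb R^+=[0,\infty)$, write $F(t)=F([0,t])$ and $S_F(t)=1-F(t)$. Convergence of laws means weak convergence. It is metrized by
$$d(F,G)=\int_0^\infty|F(t)-G(t)|e^{-t}\,dt,$$
which is convex in each argument.

We write $F\le_{st}G$ if $S_F\le S_G$. We write $F\le_{lr}G$ if
$$F(B)G(A)\le F(A)G(B)$$
for all Borel sets with $A$ entirely to the left of $B$. This is equivalent to the existence of densities $f,g$, with respect to some measure, such that $g/f$ is nondecreasing on $\{f+g>0\}$. Both relations are partial orders preserved by weak limits, and $\le_{lr}$ implies $\le_{st}$ (see Dümbgen and Mösching 2023, Theorem 1, Remarks 3–4 and Lemma 6).

Let $\Pi$ be a prior, with weak support $\mathcal S$. Since both orders are closed, $\mathcal S$ is totally ordered as soon as $\Pi\otimes\Pi$-almost every pair is comparable. We write $\Pi(h)=\int h(H)\,\Pi(dH)$, and $S(t)$ for the function $H\mapsto S_H(t)$.

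### 2.2. Posterior properties

Let $F\sim\Pi$ and, given $F$, let $X_1,X_2,\dots$ be i.i.d. from $F$. A subject with lifetime $X$ and censoring time $c$ yields the exact observation $X$, called a *death*, if $X\le c$. Otherwise it yields the censored observation $c^+$. A *record* $D=(\mathbf x;\mathbf c)$ lists finitely many deaths $\mathbf x$ and censored observations $\mathbf c$. Adding an observation $z$ gives the record $(D,z)$.

Since $\Pi$ is arbitrary, null sets need some care. Let $\Pi_{\mathbf x}$ be a regular conditional law of $F$ given $(X_1,\dots,X_n)=\mathbf x$, symmetric in $\mathbf x$, and let $Q_{\mathbf x}=\int H\,\Pi_{\mathbf x}(dH)$. Choose symmetric Borel sets $\Omega_n$, of full measure for $(X_1,\dots,X_n)$, such that for every $\mathbf x\in\Omega_n$:

- $\Pi_{\mathbf x}(\mathcal S)=1$;
- $(\mathbf x,z)\in\Omega_{n+1}$ for $Q_{\mathbf x}$-almost every $z$;
- $\Pi_{\mathbf x}(dH)H(dz)=Q_{\mathbf x}(dz)\Pi_{(\mathbf x,z)}(dH)$.

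Such sets are obtained by removing null sets countably many times, and they can be taken inside any prescribed sets of full measure.

Put $w_{\mathbf c}=\prod_jS(c_j)$. The record $D=(\mathbf x;\mathbf c)$ is *admissible* if $\mathbf x\in\Omega_n$ and $\Pi_{\mathbf x}(w_{\mathbf c})>0$. Its posterior and predictive distribution are
$$\Pi_D=\frac{w_{\mathbf c}\,\Pi_{\mathbf x}}{\Pi_{\mathbf x}(w_{\mathbf c})},\qquad Q_D=\int H\,\Pi_D(dH).$$
Then $(D,z)$ is admissible for $Q_D$-almost every $z$, and for measurable $h\ge0$,
$$\int h(H)\,H(dz)\,\Pi_D(dH)=\Pi_{D,z}(h)\,Q_D(dz).\tag{1}$$

A *design* observes subjects in sequence. Each censoring time is chosen from a countable set, as a function of the earlier observations and of an auxiliary variable independent of $(F,X_1,X_2,\dots)$. Let $\mathcal F_n$ be generated by the auxiliary variable and the first $n$ observations. The record $D_n$ is almost surely admissible, and $\Pi_{D_n}$ is the conditional law of $F$ given $\mathcal F_n$. The same holds at stopping times, on the event that they are finite.

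### 2.3. Monotone priors

**Definition 2.1.** The prior $\Pi$ is *monotone* if, for all $n$, $\mathbf c$ and $s$, there is a set of full measure on which $\mathbf x\mapsto Q_{(\mathbf x;\mathbf c)}(s,\infty)$, where defined, is nondecreasing for the coordinatewise order.

The requirement is that, for $\mathbf x\le\mathbf y$ in this set,
$$\Pi_{\mathbf x}(w_{\mathbf c}S(s))\,\Pi_{\mathbf y}(w_{\mathbf c})\le\Pi_{\mathbf y}(w_{\mathbf c}S(s))\,\Pi_{\mathbf x}(w_{\mathbf c}).\tag{2}$$
Both sides are right-continuous in $(\mathbf c,s)$, so rational values suffice. For a monotone prior we may and do choose $\Omega_n$ so that (2) holds on it for all $\mathbf c$ and $s$.

We order single observations by $x\preceq y$, $x\preceq y^+$ and $x^+\preceq y^+$ whenever $x\le y$. For records, $D\preceq D'$ means that the observations of $D$ can be matched with distinct observations of $D'$ that are at least as large, and that all unmatched observations of $D'$ are censored.

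**Lemma 2.2.** *Let $\Pi$ be monotone and let $D,D'$ be admissible.*

*(a) If $D\preceq D'$, then $Q_D\le_{st}Q_{D'}$.*

*(b) If $D'$ is obtained by adding censored observations to $D$, then $Q_D\le_{lr}Q_{D'}$.*

*Proof.* Deleting or lowering a censored observation preserves admissibility. Let $(E,c^+)$ be admissible. By (1) with $h=S(c)$, the density of $Q_{E,c^+}$ with respect to $Q_E$ is proportional to $z\mapsto Q_{E,z}(c,\infty)$, which is nondecreasing. Transitivity gives (b).

By (1) with $h=S(s)$, the law $Q_{E,c^+}$ is the $Q_E$-average of $Q_{E,z}$ over $z>c$. It therefore increases stochastically with $c$. To prove (a), we may thus delete the unmatched observations of $D'$, and lower those matched with censored observations to their values in $D$. We are left with $D=(\mathbf x;\mathbf c)$ and $D'=(\mathbf y;\mathbf c,\mathbf e)$, where $\mathbf x\le(\mathbf y,\mathbf e)$ after a permutation. Iterating (1) shows that $Q_{D'}$ is a mixture of the predictive distributions of admissible records $(\mathbf y,\mathbf z;\mathbf c)$ with $z_i>e_i$. Each dominates $Q_D$ by (2). □

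## 3. The two-armed bandit problem with general priors

### 3.1. Problem formulation

Arm 1 has prior $\Pi$, and the independent arm 2 has an arbitrary prior $\Pi^2$. Each arm has a known censoring law on $[0,\infty]$, from which an independent censoring time is drawn at every pull. A lifetime $X$ at stage $k$ pays $a_ku(X)$, but only its censored version is observed. The discount sequence $\mathbf A_m=(a_1,\dots,a_m)$ is nonnegative and nonincreasing. The payoff $u$ is nonnegative and nondecreasing, with finite prior mean under both arms. Typical choices are the lifetime $u(t)=t$ and survival beyond a landmark, $u=1_{(s,\infty)}$.

We consider only records with $\int u\,dQ_D<\infty$, which excludes a null set. Past observations from arm 2 are absorbed into $\Pi^2$.

### 3.2. Expected advantage

Given the record $D$ of arm 1, let $\Delta(D,\Pi^2;\mathbf A_m)$ be the expected payoff from starting with arm 1 minus that from starting with arm 2, with optimal continuation in both cases. Let $\mu_D=\int u\,dQ_D$, and let $\mu^2$ be the mean payoff of arm 2. For $m=1$ we have $\Delta=a_1(\mu_D-\mu^2)$. For $m>1$,
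$$
\begin{aligned}
\Delta(D,\Pi^2;\mathbf A_m)={}&(a_1-a_2)(\mu_D-\mu^2)+\mathbb E\,\Delta^+((D,Z),\Pi^2;\mathbf A_m^1)\\
&+\mathbb E\,\Delta^-(D,\Pi^2_{Y};\mathbf A_m^1).
\end{aligned}\tag{3}
$$
Here $Z$ and $Y$ are the next observations from the two arms, $\mathbf A_m^1=(a_2,\dots,a_m)$, $\Delta^+=\max(\Delta,0)$ and $\Delta^-=\min(\Delta,0)$.

This is the standard recursion (Berry and Fristedt 1985; Peluso, Mira and Muliere 2017, equation (9)). It holds for any priors, because pulling the two arms once each gives the same information in either order.

### 3.3. The break-even property

**Definition 3.1.** The prior $\Pi$ has the *break-even property* if, for every problem in Section 3.1 and all $n$ and $\mathbf c$, there is a set of full measure such that
$$\Delta((\mathbf x;\mathbf c),\Pi^2;\mathbf A_m)\ge0\quad\Longrightarrow\quad\Delta((\mathbf y;\mathbf c),\Pi^2;\mathbf A_m)\ge0$$
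for all admissible records with $\mathbf x\le\mathbf y$ in that set.

Varying only the last death gives a stay-with-a-winner/switch-on-a-loser break-even point. We allow it to equal $0$ or $\infty$, so no boundary conditions are needed.

## 4. Sufficiency of the likelihood ratio order

### 4.1. Monotonicity of the predictive distribution

The following is the classical total positivity argument, written without densities.

**Proposition 4.1.** *If $\mathcal S$ is totally ordered by $\le_{lr}$, then $\Pi$ is monotone.*

*Proof.* Let $I_r(x)$ be the dyadic interval of length $2^{-r}$ containing $x$, and put $L_{\mathbf x}(H)=\prod_iH(I_r(x_i))$. For $\mathbf x\le\mathbf y$ and $F,G\in\mathcal S$,
$$w_{\mathbf c}(F)w_{\mathbf c}(G)\,[S_G(s)-S_F(s)]\,[L_{\mathbf y}(G)L_{\mathbf x}(F)-L_{\mathbf y}(F)L_{\mathbf x}(G)]\ge0.$$
Indeed, both brackets are nonnegative if $F\le_{lr}G$, and both are nonpositive if $G\le_{lr}F$. Integration gives
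$$\Pi(w_{\mathbf c}S(s)L_{\mathbf x})\,\Pi(w_{\mathbf c}L_{\mathbf y})\le\Pi(w_{\mathbf c}S(s)L_{\mathbf y})\,\Pi(w_{\mathbf c}L_{\mathbf x}).$$
For bounded $h$, martingale convergence gives $\Pi(hL_{\mathbf x})/\Pi(L_{\mathbf x})\to\Pi_{\mathbf x}(h)$ almost everywhere as $r\to\infty$. This yields (2). □

### 4.2. Monotonicity of the expected advantage

**Proposition 4.2.** *If $\Pi$ is monotone, then $\Delta(D,\Pi^2;\mathbf A_m)\le\Delta(D',\Pi^2;\mathbf A_m)$ in every problem, for all admissible $D\preceq D'$. Conversely, a prior with the break-even property is monotone.*

*Proof.* We use induction on $m$. Lemma 2.2 gives $\mu_D\le\mu_{D'}$. This settles the case $m=1$ and orders the first term of (3).

The same lemma lets us couple the next lifetimes under $D$ and $D'$ so that $X\le X'$. With a common censoring time, the observations satisfy $Z\preceq Z'$, and the extended records are almost surely admissible. The induction hypothesis then orders the second term of (3). It applies directly to the third.

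For the converse, take $\mathbf A_1=(1)$ and $u=1_{(s,\infty)}$, and let arm 2 be known with mean payoff $v$. Then $\Delta=Q_D(s,\infty)-v$. Letting $v$ range over the rationals in $[0,1]$ gives Definition 2.1. □

## 5. Necessity of the likelihood ratio order

In Sections 5.1–5.5 the prior $\Pi$ is monotone.

### 5.1. Learning from short follow-up

Call a design *consistent* on an event if $\Pi_{D_n}(d(\cdot,F))\to0$ almost surely on that event. By convexity, this implies $Q_{D_n}\to F$. We first show that a monotone prior learns the whole of $F$ from its earliest part. As in Doob (1949), the tool is martingale convergence.

**Proposition 5.1.** *(a) The design with constant censoring time $c$ is consistent on $\{F(c)>0\}$. Consequently, there is a set $\mathcal I_c$ of full prior measure in which any two laws that agree on $[0,c]$, and give it positive mass, are equal.*

*(b) Let all censoring times of a design exceed a constant $\ell$. The design is consistent on the event $E$ that there are infinitely many deaths, whose times all exceed $\ell$ and converge to $\ell$.*

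*Proof.* Fix $s$. Let $M_n$ and $V_n$ be the conditional mean and variance of $S_F(s)$ given $\mathcal F_n$. They converge to the conditional mean and variance given $\mathcal F_\infty$. It suffices to show that $\lim V_n=0$ on the stated events. For then $M_n\to S_F(s)$ there, so
$$\Pi_{D_n}(|S(s)-S_F(s)|)\le\sqrt{V_n}+|M_n-S_F(s)|\to0,$$
and we can integrate over $s$.

Write $Q_n=Q_{D_n}$ and $\psi_n(z)=Q_{D_n,z}(s,\infty)-M_n$. The function $\psi_n$ is nondecreasing, is at most 1 in absolute value, and has $Q_n$-mean zero. Put $\gamma_n=\frac12\int|\psi_n|\,dQ_n$. By (1), for every $t$,
$$0\le\operatorname{Cov}(S_F(s),S_F(t)\mid\mathcal F_n)=\int_{(t,\infty)}\psi_n\,dQ_n\le\gamma_n.\tag{4}$$
In particular, $V_n\le\gamma_n$.

(a) The function $q\mapsto\int_q^1\psi_n(Q_n^{-1}(r))\,dr$ is concave, vanishes at 0 and 1, and has maximum $\gamma_n$. Evaluating it at $q_n=Q_n(c)$ gives
$$\min(q_n,1-q_n)\,\gamma_n\le\operatorname{Cov}(S_F(s),S_F(c)\mid\mathcal F_n).\tag{5}$$
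By the law of large numbers, $F(c)$ is $\mathcal F_\infty$-measurable. Hence $q_n\to F(c)$ and the right side tends to zero, so $V_n\to0$ on $\{0<F(c)<1\}$. On $\{F(c)=1\}$ all lifetimes are observed, and the law of large numbers suffices. The last assertion follows because the law of the observations given $F$ depends only on the restriction of $F$ to $[0,c]$.

(b) Suppose that observation $n+1$ is a death at $x$. Then $\psi_n(x)=M_{n+1}-M_n$. Since $\psi_n$ is nondecreasing,
$$V_n\le\gamma_n=\int\max(-\psi_n,0)\,dQ_n\le Q_n([0,x))+|M_{n+1}-M_n|.$$
Passing to the limit along the deaths gives $\lim V_n\le\mathbb E[F(\ell+\varepsilon)\mid\mathcal F_\infty]$ on $E$, for every $\varepsilon>0$. On $E$ all lifetimes exceed $\ell$, so $F(\ell)=0$ almost surely there. Since $E\in\mathcal F_\infty$, the bound tends to zero on $E$ as $\varepsilon\downarrow0$. □

### 5.2. Framework setting

Let $O(F)=\{t:F(t)>0\}$ and $\ell(F)=\inf O(F)$. Let $\mathcal T$ be the countable set formed by the nonnegative rationals and the atoms of the law of $\ell(F)$. Almost every pair $(F,G)$ drawn independently from $\Pi$ is of one of two types.

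- **Type I.** Possibly after exchanging $F$ and $G$, we have $F(c)>0=G(c)$ for some $c\in\mathcal T$.
- **Type II.** We have $O(F)=O(G)=O$, where $O$ is one of the countably many sets with $\Pi\{H:O(H)=O\}>0$.

For type II we fix $O$ and define censoring *levels* $c_1,c_2,\dots$. If $O=[\ell,\infty)$, put $c_j=\ell$ for all $j$. If $O=(\ell,\infty)$, use dominated convergence to choose $c_j$ strictly decreasing to $\ell$ with
$$\int_{\{O(H)=O\}}\frac{H(c_{j+1})}{H(c_j)}\,\Pi(dH)\le2^{-j}.$$
In the latter case, almost every $H$ with $O(H)=O$ satisfies
$$\sum_j\frac{H(c_{j+1})}{H(c_j)}<\infty,\qquad\sum_jH(c_j)<\infty.\tag{6}$$

Given $H$ with $O(H)=O$, consider the design that samples at level $j$ until the first death, and then moves to level $j+1$. Let $\xi_j^H$ be this death and $R_j^H$ the number of censored observations at level $j$. Given $H$, these variables are independent, and $\mathbb P(R_j^H\ge r)=S_H(c_j)^r$. Define
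$$D^H(k,J,L)=\big(\xi_k^H,\dots,\xi_J^H;\ R_j^H\text{ copies of }c_j^+\text{ for }k\le j\le L\big).$$
For almost every such $H$, almost surely,
$$c_{j+1}\le\xi_j^H\le c_j\quad\text{for all large }j,\tag{7}$$
and, for every $k$, as $J\to\infty$,
$$Q_{D^H(k,J,J)}\to H,\qquad Q_{D^H(k,J,J+1)}\to H.\tag{8}$$
Property (7) is trivial for constant levels, and otherwise follows from (6) and the Borel–Cantelli lemma. Property (8) follows from Proposition 5.1, because both records occur in the design started at level $k$.

For type I we use an elementary bound. Let $B_c=\{H:H(c)=0\}$, and let $D$ be admissible with $\Pi_D(B_c)>0$. Obtain $D'$ by adding any number of observations censored at times not exceeding $c$. The added likelihood factor is at most 1, and equals 1 on $B_c$. Hence $D'$ is admissible, and
$$\Pi_{D'}\ge1_{B_c}\Pi_D,\qquad d(Q_{D'},Q_D)\le1-\Pi_D(B_c).\tag{9}$$

### 5.3. Stochastic order of the support

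**Proposition 5.2.** *For almost every pair of type II, either $F(c_j)\ge G(c_j)$ for all large $j$, or $F(c_j)\le G(c_j)$ for all large $j$.*

*Proof.* Only the case $O=(\ell,\infty)$ needs proof. Given $(F,G)$, take independent arrays of lifetimes $X_{j,i}\sim F$ and $Y_{j,i}\sim G$. Let $N_j$ be the first $i$ with $\min(X_{j,i},Y_{j,i})\le c_j$.

For either law, the *short* design observes its first $N_j$ subjects at level $j$, and the *long* design observes its first $N_j+1$. For each starting level $k$ these are designs in the sense of Section 2.2, with the other law's array as auxiliary variable.

By (6) and the Borel–Cantelli lemma, the following hold almost surely for all large $j$:

- exactly one of $X_{j,N_j}$ and $Y_{j,N_j}$ is at most $c_j$;
- this death exceeds $c_{j+1}$;
- both subjects numbered $N_j+1$ are censored.

Indeed, the respective failure probabilities are at most $F(c_j)$, $F(c_{j+1})/F(c_j)+G(c_{j+1})/G(c_j)$ and $F(c_j)+G(c_j)$.

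Suppose that $F(c_j)-G(c_j)$ is positive infinitely often and negative infinitely often. At each level, the law with the larger value at $c_j$ has a death with probability at least $1/2$. The levels are independent given $(F,G)$, so both laws have infinitely many deaths. By Proposition 5.1(b), all these designs are then consistent, for every $k$.

Let $W_j$ be the number of deaths from $F$ minus the number from $G$ in the short designs, up to level $j$. Exchanging $F$ and $G$ if necessary, assume that $\limsup W_j>-\infty$. Since $W$ is integer valued, for every sufficiently large $k$ there are infinitely many $J$ with
$$W_J\ge W_i\qquad(k-1\le i\le J).$$
To see this, take record times if the upper limit is infinite, and times at which it is attained otherwise. Choose $k$ so large that the three properties above also hold from level $k$ on.

For such a $J$, every block of levels $j,\dots,J$ with $j\ge k$ contains at least as many deaths from $F$ as from $G$. Each death from $G$ can therefore be matched with a distinct death from $F$ at a level of larger index, and hence at an earlier time. At most $N_j$ observations of the short record of $F$ remain unmatched at level $j$. They can be matched with censored observations $c_j^+$ in the long record of $G$, which has at least $N_j$ of them.

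Thus, on levels $k,\dots,J$, the short record of $F$ precedes the long record of $G$ in the order $\preceq$. Lemma 2.2(a) and consistency give $F\le_{st}G$. This contradicts the changes of sign. □

**Proposition 5.3.** *The support $\mathcal S$ is totally ordered by $\le_{st}$.*

*Proof.* Consider a pair of type I, with $F(c)>0=G(c)$. Sample from $F$ with censoring time $c$ until the $n$-th death, obtaining $D_n$. Replace these deaths by an exact sample $\mathbf y_n$ of size $n$ from $G$, obtaining $D_n'\succeq D_n$. Proposition 5.1(a) gives $Q_{D_n}\to F$. Martingale convergence gives $Q_{\mathbf y_n}\to G$ and $\Pi_{\mathbf y_n}(B_c)\to1$, so $Q_{D_n'}\to G$ by (9). Lemma 2.2(a) yields $F\le_{st}G$.

For a pair of type II, Proposition 5.2 lets us assume that $F(c_j)\ge G(c_j)$ for large $j$. Couple the geometric variables so that $R_j^F\le R_j^G$ for those $j$. By (7), for large $k$ and all $J\ge k$,
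$$D^F(k+1,J+1,J+1)\preceq D^G(k,J,J+1).$$
Lemma 2.2(a) and (8) yield $F\le_{st}G$. □

Put
$$\theta(H)=\int_0^\infty S_H(t)e^{-t}\,dt=\int(1-e^{-z})\,H(dz).$$
By Proposition 5.3, for $F,G\in\mathcal S$,
$$F\le_{st}G\iff\theta(F)\le\theta(G),\qquad d(F,G)=|\theta(F)-\theta(G)|.\tag{10}$$

### 5.4. Likelihood ratio order for pairs of type II

We now add censored observations to data from $F$ in such a way that the predictive distribution moves to $G$.

**Proposition 5.4.** *Almost every pair of type II is comparable for $\le_{lr}$.*

*Proof. Step 1: an extension of (8).* Fix $k$, let $G\sim\Pi$, and work on the event $\{O(G)=O\}$. Write $D_J=D^G(k,J,J)$. Passing to $D^G(k,J,J+2)$ multiplies the likelihood by
$$w_J=S(c_{J+1})^{R_{J+1}^G}\,S(c_{J+2})^{R_{J+2}^G}.$$
On $\mathcal S$ this factor increases with $\theta$, so
$$\Pi_{D_J}(w_J)\ge S_G(c_{J+1})^{R_{J+1}^G}\cdot S_G(c_{J+2})^{R_{J+2}^G}\cdot\Pi_{D_J}\{\theta\ge\theta(G)\}.$$

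For each of the three factors, the probability that $O(G)=O$ and the factor is less than $\eta$ is at most $\eta$. For the first two this follows from the geometric law of $R_j^G$. For the third, $D_J$ is the record at a stopping time that is finite when $O(G)=O$. Given the information at that time, $\theta(G)$ has the law of $\theta$ under $\Pi_{D_J}$, and the bound follows.

Hence $D^G(k,J,J+2)$ is almost surely admissible, and $1/\Pi_{D_J}(w_J)$ is bounded in probability. Since $w_J\le1$,
$$d\big(Q_{D^G(k,J,J+2)},G\big)\le\frac{\Pi_{D_J}(d(\cdot,G))}{\Pi_{D_J}(w_J)},$$
which tends to zero in probability by Proposition 5.1. For each $k$ there is therefore a deterministic subsequence of $J$ along which, almost surely,
$$Q_{D^G(k,J,J+2)}\to G.\tag{11}$$

*Step 2: a hybrid record.* By Proposition 5.3, we may assume that $F\le_{st}G$. If $F$ is the point mass at $\ell$, then $F\le_{lr}G$ trivially. Otherwise, couple the samples so that $R_j^F\le R_j^G$ for all $j$. Choose $k$ so large that $S_F(c_k)>0$ and (7) holds for both laws from level $k$ on. Define
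$$K_J=\big(\xi_{k+1}^F,\dots,\xi_{J+1}^F;\ R_j^G\text{ copies of }c_j^+\text{ for }k\le j\le J+2\big).$$

This record is obtained by adding censored observations to $D^F(k+1,J+1,J+1)$. By (8), the posterior of the latter gives positive mass to $\{S(c_k)>0\}$ for large $J$, so $K_J$ is then admissible. Lemma 2.2(b) gives
$$Q_{D^F(k+1,J+1,J+1)}\le_{lr}Q_{K_J}.\tag{12}$$
On the other hand, (7) gives $\xi_{j+1}^G\le\xi_j^F\le\xi_{j-1}^G$ for $j>k$. Therefore
$$D^G(k+2,J+2,J+2)\preceq K_J\preceq D^G(k,J,J+2).$$
By Lemma 2.2(a), (8) and (11), we have $Q_{K_J}\to G$ along a subsequence. The left side of (12) tends to $F$, so $F\le_{lr}G$. □

### 5.5. Likelihood ratio order for pairs of type I

Here a death from $F$ may be impossible under $G$, and the hybrid record is of no use. Instead, we build a posterior that concentrates near $G$, but concentrates near $F$ when conditioned on $\theta\le\theta(F)$.

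**Proposition 5.5.** *Almost every pair of type I is comparable for $\le_{lr}$.*

*Proof. Step 1: lower parts of the posterior.* For admissible $D$, put $p_\tau(D)=\Pi_D\{\theta\le\tau\}$. We claim that $p_\tau(D,z)$ is nonincreasing in $z$, on the set where $(D,z)$ is admissible.

We use the standard sequential coupling (Kamae, Krengel and O'Brien 1977). For $z\le z'$, extend $(D,z)$ and $(D,z')$ by exact observations drawn from their successive predictive distributions. By Lemma 2.2(a), this can be done so that $Z_i\le Z_i'$ for all $i$. By (1), the two sequences are exchangeable with de Finetti measures $\Pi_{D,z}$ and $\Pi_{D,z'}$. The limiting averages of $1-e^{-Z_i}$ and $1-e^{-Z_i'}$ are ordered, and have the laws of $\theta$ under these measures. This proves the claim.

If $p_\tau(D)>0$, let $Q_D^\tau=\int H\,\Pi_D(dH\mid\theta\le\tau)$. By (1), its density with respect to $Q_D$ is $p_\tau(D,z)/p_\tau(D)$. The claim therefore gives
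$$Q_D^\tau\le_{lr}Q_D.\tag{13}$$
For admissible $(D,z)$ and any $\sigma$, it also gives
$$p_\sigma(D,z)\,Q_D([0,z])\le p_\sigma(D),\qquad p_\tau(D,z)\ge p_\tau(D)\,Q_D^\tau([z,\infty)).\tag{14}$$

*Step 2: concentrating the lower part at $F$.* Let $F(c)>0=G(c)$ with $c\in\mathcal T$. If $F$ is carried by $[0,\ell(G)]$, then $F\le_{lr}G$ trivially. Otherwise, choose a rational $b>\ell(G)\ge c$ with $S_F(b)>0$. Put $\tau=\theta(F)$.

A finite measure on the line gives positive mass to every interval $(\sigma,\tau]$ with $\sigma<\tau$, for almost every $\tau$ with respect to that measure. We may therefore assume that
$$\Pi\{\sigma<\theta\le\tau,\ S(c)>0\}>0\quad\text{for all }\sigma<\tau.\tag{15}$$
Enumerate $\mathcal T\cap[0,c]$ as $t_1,t_2,\dots$, with repetitions if necessary. Let $C_N$ be the record with $N$ copies of each of $t_1^+,\dots,t_N^+$, and let $v_N=\prod_{i\le N}S(t_i)^N$ be its likelihood.

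Fix $\sigma<\tau$. By (15), there is $H_0\in\mathcal S\cap\mathcal I_c$ with
$$\sigma<\theta(H_0)\le\tau,\qquad S_{H_0}(c)>0,\qquad\kappa:=\Pi\{\theta(H_0)\le\theta\le\tau\}>0.$$
Let $H\in\mathcal S\cap\mathcal I_c$ satisfy $\theta(H)\le\sigma$. Then $H\le_{st}H_0\le_{st}F$ and $H\ne H_0$. Both $H$ and $H_0$ give positive mass to $[0,c]$, so by Proposition 5.1(a) they differ there. Thus $S_H(t_i)<S_{H_0}(t_i)$ for some $i$, and the ratio $v_N(H)/v_N(H_0)\le1$ tends to zero. Dominated convergence gives
$$\frac{p_\sigma(C_N)}{p_\tau(C_N)}\le\frac1\kappa\int_{\{\theta\le\sigma\}}\frac{v_N(H)}{v_N(H_0)}\,\Pi(dH)\to0.\tag{16}$$

*Step 3: adding data from $G$.* Let $E_n$ be the record of $n$ subjects from $G$ with censoring time $b$, and put $\nu_n=\int_{B_c}H\,\Pi_{E_n}(dH)$. For almost every $G$ under consideration, the following hold almost surely:

- $E_n$ is admissible and $Q_{E_n}\to G$;
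- $\Pi_{E_n}(B_c)$ is positive and tends to 1;
- if observation $n+1$ is a death at $z$, then $\nu_n([0,z])>0$.

The first is Proposition 5.1(a). The second holds because $G\in B_c$ and the observations determine $G(c)$. The third holds because, given $E_n$ and $G\in B_c$, the next lifetime has law proportional to $\nu_n$.

Fix such a realization, and let $D_{N,n}$ be the union of $C_N$ and $E_n$. By (9), it is admissible and $Q_{D_{N,n}}\ge\nu_n$ as measures. We show by induction on $n$ that $p_\tau(D_{N,n})>0$ for large $N$, and that
$$\lim_{N\to\infty}\frac{p_\sigma(D_{N,n})}{p_\tau(D_{N,n})}=0\quad\text{for all }\sigma<\tau.\tag{17}$$

The case $n=0$ is (16). If (17) holds for $n$, then $Q_{D_{N,n}}^\tau\to F$ by (10). In particular, $Q_{D_{N,n}}^\tau(b,\infty)\ge S_F(b)/2$ for large $N$. If the next observation is $b^+$, Bayes' formula shows that the ratio in (17) is multiplied by at most $2/S_F(b)$. If it is a death at $z\le b$, then (14) shows that the ratio is multiplied by at most
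$$\frac{2}{S_F(b)\,\nu_n([0,z])}.$$
In both cases $p_\tau$ stays positive and the bound does not depend on $N$. This completes the induction.

Choose $N(n)$ so large that $Q_{D_{N(n),n}}^\tau\to F$. By (9), we also have $Q_{D_{N(n),n}}\to G$. Passing to the limit in (13) gives $F\le_{lr}G$. □

### 5.6. Characterization of the break-even property

**Theorem 5.6.** *For any prior $\Pi$ on the probability laws on $\mathbb R^+$, the following are equivalent.*

1. *$\Pi$ has the break-even property.*
2. *$\Pi$ is monotone.*
3. *For a suitable choice of the sets $\Omega_n$, the expected advantage of arm 1 is nondecreasing for $\preceq$ on admissible records, in every problem of Section 3.1.*
4. *The support of $\Pi$ is totally ordered by likelihood ratio.*

*Proof.* Statement 3 implies statement 1 by definition, and Proposition 4.2 gives $1\Rightarrow2\Rightarrow3$. Proposition 4.1 gives $4\Rightarrow2$. Under statement 2, Propositions 5.4 and 5.5 show that almost every pair is comparable for $\le_{lr}$. Since this order is closed, statement 4 follows. □

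**Remark 5.7.** Statement 3 supplies a threshold for every level of $\Delta$. It therefore gives both kinds of break-even points considered by Peluso, Mira and Muliere (2017), with values in $[0,\infty]$, whether the last response is exact or censored. By (10), the single number $\theta(F)$ determines $F$ on the support of any prior covered by the theorem.

## 6. Applications

### 6.1. Parametric arms

The theorem settles the break-even property without computing a posterior.

- **Proportional hazards.** If $S_F=S_0^\lambda$ with a known continuous baseline $S_0$, every prior on $\lambda$ has the property.
- **Weibull and lognormal arms.** Two survival curves with different shape parameters cross, whereas laws with the same shape are ordered by likelihood ratio. The property holds exactly when the shape is known.
- **Gamma arms.** For shapes $a,a'$ and rates $r,r'$, the density ratio is proportional to $t^{a'-a}e^{(r-r')t}$. The property holds exactly when $(a'-a)(r'-r)\le0$ for all pairs in the support. It fails for all independent nondegenerate priors on shape and rate.
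- **Log-Cauchy arms.** With unknown location and known scale, the model is stochastically ordered, but no two distinct members are ordered by likelihood ratio. Every nondegenerate prior fails.

### 6.2. Nonparametric arms

A prior fails as soon as its support contains two crossing survival curves. This covers every prior of full support, whether it is a beta-Stacy process, a Pólya tree, a Dirichlet mixture or any other construction.

One may ask whether the obstruction disappears when the lifetime $u(t)=t$ is the only payoff of interest. A likelihood ratio order can no longer be necessary, since the prior could be carried by laws with a common mean. A strong restriction nevertheless remains. Let $\mu(F)=\int_0^\infty S_F(t)\,dt$.

**Proposition 6.1.** *Suppose that $\Pi(\mu)<\infty$, and that the implication in Definition 3.1 holds for one-stage problems with $u(t)=t$. Then, for every $c$, the mean $\mu(F)$ is almost surely determined on $\{F(c)>0\}$ by the restriction of $F$ to $[0,c]$.*

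*Proof.* Use the design with constant censoring time $c$. Comparison with known arms of rational mean shows that $\psi_n(z)=\Pi_{D_n,z}(\mu)-\Pi_{D_n}(\mu)$ is nondecreasing outside a null set. Thus (4) and (5) hold with $\mu(F)$ in place of $S_F(s)$. On $\{0<F(c)<1\}$ they give, for every $t$,
$$\mathbb E[\mu(F)S_F(t)\mid\mathcal F_\infty]=\mathbb E[\mu(F)\mid\mathcal F_\infty]\;\mathbb E[S_F(t)\mid\mathcal F_\infty].$$
Integrating over $t$ shows that $\mu(F)$ has conditional variance zero there. The same is true on $\{F(c)=1\}$, where all lifetimes are observed. Hence $\Pi_{D_n}(\mu)\to\mu(F)$ on $\{F(c)>0\}$. Given $F$, the law of this sequence depends only on the restriction of $F$ to $[0,c]$. □

Thus, if death on the first day is possible, the break-even property for expected survival requires a prior under which first-day mortality determines life expectancy.

## 7. Conclusions and further directions

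With exact responses, break-even rules are compatible with priors of full support. With right-censored responses, they are valid at all histories and for all increasing payoffs exactly in one-parameter models with monotone likelihood ratio.

### 7.1. Restricted censoring

The proof uses arbitrarily many censored observations, placed early in the support. It does not characterize the priors that remain monotone when the number of censored observations is bounded, or when censoring cannot occur before a fixed time. Nor does it bound the size of the smallest record at which a given prior fails.

### 7.2. The cost of a threshold rule

Theorem 5.6 identifies the priors for which monotone strategies can be suboptimal, but it does not measure the loss. It would be useful to bound the difference between the optimal expected payoff and that of the best strategy described by break-even points.
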